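\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newcommand{\GH}{d_{\mathcal{GH}}}
\newcommand{\dk}{d^{(k)}}
\newcommand{\tk}{\tilde d^{(k)}}
\newcommand{\m}{\mathfrak m}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\RCD}{\mathrm{RCD}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\renewcommand{\theenumi}{\alph{enumi}}

\begin{document}

\title{A polynomial-time relaxation that is H\"older equivalent to the Gromov-Hausdorff distance under a lower Ricci bound}
\author{Claude}
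\date{Autonomous unpublished manuscript}

\begin{abstract}
Villar, Bandeira, Blumberg and Ward showed that a semidefinite relaxation of the Gromov-Hausdorff distance is a pseudometric. Their lower bound can vanish on non-isometric spaces. We study a hierarchy of polynomial-time pseudometrics below the Gromov-Hausdorff distance and prove a reverse inequality at a fixed level. If one space is a manifold of dimension at most $m$, where $m\ge2$, with Ricci curvature bounded below and bounded diameter, then level $m+2$ is uniformly H\"older equivalent to the Gromov-Hausdorff distance. The other space is arbitrary, and collapsed and singular ($\RCD$) spaces are allowed. On these spaces the relaxation is therefore a metric, and it induces the Gromov-Hausdorff topology. The level is optimal: level $m+1$ does not determine the round $m$-sphere.
\end{abstract}

\maketitle

\section{Introduction}

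The Gromov-Hausdorff distance $\GH$ compares compact metric spaces without reference to an ambient space. Its classical setting is the class of Riemannian manifolds with Ricci curvature bounded below and with bounded dimension and diameter, which Gromov showed to be precompact \cite{Gro}. Since the work of M\'emoli and Sapiro \cite{MS} it has also been used to compare point clouds sampled from such shapes.

For finite metric spaces, approximating $\GH$ within a factor smaller than $3$ is NP-hard \cite{AFNSW,Sch}. Constant factors are attainable for subsets of the line \cite{MVW} and of the plane \cite{Maj}. For general inputs one turns to relaxations. Villar, Bandeira, Blumberg and Ward \cite{VBBW} proved that a semidefinite relaxation satisfies the triangle inequality. They observed that it can vanish on non-isometric spaces, and obtained converse statements for finite spaces whose distances are all distinct. Semidefinite relaxations of the Gromov-Wasserstein distance were developed further in \cite{CNKS}, and Tran, Nguyen and Soh \cite{TNS} extended the triangle inequality to a sum-of-squares hierarchy. Other tractable pseudometrics come from curvature sets \cite{Mem} and from the Weisfeiler-Lehman test \cite{CLMWW}. A large value of such a lower bound shows that two spaces are far apart. The harder question is whether a small value, at a fixed level of a hierarchy, shows that they are close.

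In this paper we answer that question positively on all of Gromov's class. We define pseudometrics $\dk\le\GH$ on compact metric spaces, computable exactly in time $n^{O(k)}$ on spaces with at most $n$ points. Let $m\geq2$, and let $X$ be a closed manifold with dimension at most $m$, $\operatorname{Ric}\ge-1$ and diameter at most $D$. Our main result, Theorem~\ref{main}, gives
\[
d^{(m+2)}(X,Y)\le\GH(X,Y)\le d^{(m+2)}(X,Y)+C(m,D)\,d^{(m+2)}(X,Y)^{\alpha(m)}
\]
for every compact metric space $Y$. No bound on volume, injectivity radius or sectional curvature is assumed. The estimate also holds for $\RCD$ spaces and for a semidefinite version of $\dk$, and it passes to noisy samples. It fails for $d^{(m+1)}$. The exponent $\alpha(m)>0$ comes from a compactness argument and is not explicit. We know of no earlier polynomial-time pseudometric with such an estimate.

Several ingredients have a history. The definition of $\dk$ is a metric form of the pebble game of Barwise and Immerman \cite{Bar,Imm}. Back-and-forth descriptions of $\GH$ appear in \cite{BDNT,HP}. Recovering a manifold stably from distances to a small region was studied under two-sided sectional curvature bounds in \cite{Iva,FILLN}. We need a quantitative form of Deng's theorem that geodesics in $\RCD$ spaces do not branch \cite{Den}. We prove it directly, using the idea of Colding and Naber \cite{CN} of running the heat flow for time $r^2$ along a geodesic. Our local coordinates follow Cheeger and Colding \cite{CC} and Mondino and Naber \cite{MN}. To reach the optimal level we combine these tools with a theorem of Menger and an amalgamation argument, Lemma~\ref{amalg}.

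\section{Background}

We write $d$ for the metric of any space, and $d_z=d(z,\cdot)$. The \emph{distortion} of $S\subset X\times Y$ is
\[
\dis S=\sup\{|d(x,x')-d(y,y')| : (x,y),(x',y')\in S\},
\]
with $\dis\emptyset=0$. Then $\GH(X,Y)=\frac12\inf\dis R$, where $R$ ranges over the \emph{correspondences}, the relations that project onto both factors. We will use the following classical result.

\begin{theorem}[Menger \cite{Men}; see also {\cite[Chapter IV]{Blu}}]\label{menger}
If a metric space has more than $j+3$ points, and any $j+2$ of them embed isometrically in $\R^j$, then the whole space embeds isometrically in $\R^j$.
\end{theorem}

Fix a real number $N\ge2$. Let $\M(N,D)$ be the class of compact metric spaces of diameter at most $D$ that carry a fully supported measure $\m$ satisfying the Riemannian curvature-dimension condition $\RCD(-1,N)$. It contains the closed connected Riemannian manifolds with $\dim\le N$, $\operatorname{Ric}\ge-1$ and $\diam\le D$, together with their Gromov-Hausdorff limits. We use the first-order calculus of Lipschitz functions on such spaces \cite{Gig15} and the facts below. In this section $C$ depends only on $N$.

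\begin{itemize}
\item[(R1)] \cite{Stu} The space is geodesic, and $\m(B(x,Rr))\le Ce^{CR}\m(B(x,r))$ for $r\le1\le R$. If $E\subset B(x,1)$ is compact, the midpoints of geodesics from $x$ to $E$ form a set of measure at least $\m(E)/C$.

\item[(R2)] \cite{Raj}, \cite[Lemma 2.2]{JLZ} On a ball $B$ of radius $r\le1$, we have $\int_B|f-f_B|^2\,d\m\le Cr^2\int_B|\nabla f|^2\,d\m$, where $f_B$ is the mean of $f$.

\item[(R3)] \cite{Gig15} For Lipschitz $f\ge0$, we have $-\int\langle\nabla(d_z^2/2),\nabla f\rangle\,d\m\le C\int(1+d_z)f\,d\m$.

\item[(R4)] \cite[Section 6]{AGS} Let $P_\sigma$ be the heat semigroup. If $f$ is Lipschitz, then so is $P_\sigma f$, and its local slope is everywhere at most $e^\sigma(P_\sigma|\nabla f|^2)^{1/2}$.

\item[(R5)] \cite[Theorem 1.2, Corollary 1.2]{JLZ} For $\sigma\le1$ and $V=\m(B(y,\sqrt\sigma))$, the heat kernel satisfies
\[
\frac{e^{-d(x,y)^2/3\sigma}}{CV}\le h_\sigma(x,y),\qquad
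h_\sigma(x,y)+\sqrt\sigma\,|\nabla h_\sigma(x,\cdot)|(y)\le\frac{Ce^{-d(x,y)^2/5\sigma}}{V}.
\]

\item[(R6)] \cite{GMS,Gig13} If $r_n\to0$, any sequence of such spaces, pointed and with metrics divided by $r_n$, is precompact in the pointed Gromov-Hausdorff topology. Every limit is a product $\R^i\times W$, where $i\le N$ and $W$ is a geodesic space containing no line.
\end{itemize}

We record two consequences. For $0<s\le1$, let $u=d_z$ where $d_z\ge s$, and $u=(d_z^2+s^2)/2s$ elsewhere. Then $\nabla u=\psi\nabla(d_z^2/2)$ with $\psi=1/\max(d_z,s)$, and $\langle\nabla\psi,\nabla d_z\rangle\le0$. Applying (R3) to $\psi f$ gives
\begin{equation}\label{lap}
-\int\langle\nabla u,\nabla f\rangle\,d\m\le\frac Cs\int f\,d\m\qquad\text{for Lipschitz }f\ge0.
\end{equation}
Hence $P_\sigma u\le u+C\sigma/s$. Since $d_z\le u\le\max(d_z,s)$, we get
\begin{equation}\label{heatdist}
P_\sigma d_z\le\max(d_z,s)+C\sigma/s.
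\end{equation}

Next, by (R5) the kernel $h_\sigma$ is positive and Lipschitz on $X\times X$. Summing over annuli with (R1), and using $\frac25>\frac13$, we find
\begin{equation}\label{fisher}
\int\frac{|\nabla h_\sigma(x,\cdot)|^2}{h_\sigma(x,\cdot)}\,d\m\le\frac C\sigma\qquad(\sigma\le1).
\end{equation}
Define the overlap of two heat kernels by
\[
O_\sigma(x,x')=\int\frac{h_\sigma(x,\cdot)\,h_\sigma(x',\cdot)}{h_\sigma(x,\cdot)+h_\sigma(x',\cdot)}\,d\m.
\]
There are $a>0$ and $\Lambda\ge3$, depending only on $N$, such that for $\sigma\le1$
\begin{equation}\label{overlap}
O_\sigma(x,x')\ge a\ \text{ if }d(x,x')\le\sqrt\sigma,\qquad
O_\sigma(x,x')\le a/2\ \text{ if }d(x,x')\ge\Lambda\sqrt\sigma.
\end{equation}
The first bound follows from the lower bound in (R5) on $B(x,\sqrt\sigma)$. For the second, the integrand is at most the smaller kernel, and for large $\Lambda$ each kernel has mass at most $a/4$ at distance $\Lambda\sqrt\sigma/2$ or more from its center.

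\section{Local and semidefinite relaxations of the Gromov-Hausdorff distance}

Let $k\ge2$. We relax a correspondence to a family of small relations that can always be extended by one pair.

\begin{definition}
A \emph{$(k,\delta)$-system} from $X$ to $Y$ is a nonempty family $\F$ of subsets of $X\times Y$, each with at most $k$ elements and distortion at most $\delta$, such that:
\begin{enumerate}
\item every subset of a member of $\F$ belongs to $\F$;
\item if $S\in\F$ and $|S|<k$, then every $x\in X$ has some $y$ with $S\cup\{(x,y)\}\in\F$, and every $y\in Y$ has some $x$ with $S\cup\{(x,y)\}\in\F$.
\end{enumerate}
We let $\dk(X,Y)$ be the infimum of $\delta/2$ over all such systems.
\end{definition}

We call the new point supplied by (b) an \emph{answer} to the given one. Discarding the largest members of a system shows that $\dk\le d^{(k+1)}$.

For finite $X,Y$ there is a semidefinite version. An \emph{assignment} is a function $\sigma$ defined on at most $k$ points of $X\sqcup Y$, which sends points of $X$ into $Y$ and points of $Y$ into $X$. Let $S(\sigma)$ consist of the pairs $(x,\sigma(x))$ and $(\sigma(y),y)$. We ask for vectors $v_\sigma$ such that:
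\begin{itemize}
\item[(S1)] $\|v_\emptyset\|=1$, and $v_\sigma=0$ if $\dis S(\sigma)>\delta$;
\item[(S2)] $\langle v_\sigma,v_\tau\rangle\ge0$, with equality if $\sigma$ and $\tau$ disagree at some point;
\item[(S3)] if $|\dom\sigma|<k$ and $p\in X\sqcup Y$, then $v_\sigma=\sum v_{\sigma'}$, summed over the extensions $\sigma'$ of $\sigma$ to $\dom\sigma\cup\{p\}$.
\end{itemize}
These are linear constraints on a Gram matrix of size $(|X||Y|)^{O(k)}$. We let $\tk(X,Y)$ be the least feasible value of $\delta/2$.

\section{Topological properties of the relaxed distances}

We first check that the relaxations are pseudometrics. We then state the main theorem and deduce its consequences. Its proof occupies Sections~\ref{sec:div} and~\ref{sec:proof}.

\subsection{Pseudometrics}

\begin{proposition}\label{pseudo}
The function $\dk$ is a pseudometric on compact metric spaces. For finite spaces it can be computed exactly with $(|X||Y|)^{O(k)}$ arithmetic operations and comparisons. The function $\tk$ extends to a pseudometric on compact metric spaces, and $\dk\le\tk\le\GH$.
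\end{proposition}

\begin{proof}
Both functions are symmetric. The subsets of size at most $k$ of a correspondence $R$ form a $(k,\dis R)$-system. Also, choose maps $X\to Y$ and $Y\to X$ with graphs in $R$, and put $v_\sigma=1$ if $\sigma$ agrees with them and $v_\sigma=0$ otherwise. This satisfies (S1)--(S3). So both functions are at most $\GH$.

Let $\F$ be a $(k,\delta)$-system from $X$ to $Y$, and $\F'$ a $(k,\delta')$-system from $Y$ to $W$. Consider the sets $\{(x_i,w_i)\}_{i\le l}$, with $l\le k$, for which there are $y_i$ with $\{(x_i,y_i)\}\in\F$ and $\{(y_i,w_i)\}\in\F'$. They have distortion at most $\delta+\delta'$, and this family is closed under subsets. To extend such a set, discard repeated pairs, answer in one system, and answer that answer in the other. This proves the triangle inequality for $\dk$.

For finite spaces, only the $O(|X|^2|Y|^2)$ thresholds $\delta=|d(x,x')-d(y,y')|$ matter. For each one, list the sets of size at most $k$ and distortion at most $\delta$, and repeatedly delete any set that violates (a) or (b). No member of a system is ever deleted, and what remains is a system if it is nonempty.

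For $\tk$ we use the tensor product construction of \cite{VBBW}. Let $v$ be feasible for $(X,Y,\delta)$ and $v'$ for $(Y,W,\delta')$. Given an assignment $\theta$ on $U\subset X\sqcup W$, put
\[
t_\theta=\sum_{f\colon U\to Y}v_{\sigma_f}\otimes v'_{\tau_f}.
\]
Here, for $x\in U\cap X$ and $w\in U\cap W$, the assignment $\sigma_f$ sends $x\mapsto f(x)$ and $f(w)\mapsto\theta(w)$, while $\tau_f$ sends $w\mapsto f(w)$ and $f(x)\mapsto\theta(x)$. Terms in which a point receives two different values are omitted. A nonzero term forces $\dis S(\theta)\le\delta+\delta'$, which gives (S1). All inner products are nonnegative. If $\theta(x)\ne\theta'(x)$, two terms indexed by $f,f'$ have orthogonal first factors when $f(x)\ne f'(x)$, and orthogonal second factors otherwise. This gives (S2). For (S3) at a new point $x$, sum first over $\theta(x)$ and then over $f(x)$. Points of $W$ are treated symmetrically. Thus $\tk$ satisfies the triangle inequality.

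Finally, the sums in (S3) are orthogonal, so the sets $S(\sigma)$ with $v_\sigma\ne0$ form a $(k,\delta)$-system. Hence $\dk\le\tk$. A pseudometric bounded by $\GH$ is $1$-Lipschitz in each variable, so $\tk$ and the inequalities extend from finite to compact spaces by density.
\end{proof}

\subsection{Comparison with the Gromov-Hausdorff distance}

\begin{theorem}\label{main}
Let $N\ge2$ and $m=\lfloor N\rfloor$.
\begin{enumerate}
\item There is $\alpha=\alpha(N)>0$, and for every $D$ there is $C=C(N,D)$, such that
\[
\dk(X,Y)\le\tk(X,Y)\le\GH(X,Y)\le\dk(X,Y)+C\,\dk(X,Y)^\alpha
\]
for all $k\ge m+2$, all $X\in\M(N,D)$ and all compact metric spaces $Y$.
\item The level $m+2$ is optimal for $\dk$. The unit sphere $S^m$ belongs to $\M(N,\pi)$, and $d^{(m+1)}(S^m,S^{m+1})=0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (b)]
Take all subsets of $S^m\times S^{m+1}$ with at most $m+1$ elements and distortion zero. Such a set with at most $m$ elements defines a linear isometry between subspaces of $\R^{m+1}$ and $\R^{m+2}$ of dimension at most $m$. Both have nonzero orthogonal complements. To answer a unit vector on either side, map its component in the subspace by this isometry, and add an orthogonal vector of the appropriate length.
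\end{proof}

\begin{remark}
No uniform estimate holds without the curvature bound, even for surfaces and at any level $k$. Every compact length space is a Gromov-Hausdorff limit of closed Riemannian surfaces \cite{Cas}. Approximating $S^k$ and $S^{k+1}$ gives pairs of surfaces for which $\dk$ tends to zero and $\GH$ does not.
\end{remark}

\subsection{The induced topology and point clouds}

Every compact $\RCD(K,N)$ space belongs to some $\M(N,D)$ after rescaling. This gives the following.

\begin{corollary}
For $k\ge\lfloor N\rfloor+2$, both $\dk$ and $\tk$ are metrics on the isometry classes of compact spaces that are $\RCD(K,N)$ for some $K$. This includes all closed connected Riemannian manifolds of dimension at most $N$. A sequence of arbitrary compact metric spaces converges to such a space in $\dk$, or in $\tk$, if and only if it does so in $\GH$.
\end{corollary}

The triangle inequality transfers the theorem to samples.

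\begin{corollary}
Let $X,Y$ be finite metric spaces, with $X$ within Gromov-Hausdorff distance $\eta$ of some member of $\M(N,D)$. Then $t=d^{(\lfloor N\rfloor+2)}(X,Y)$ is computable with $(|X||Y|)^{O(N)}$ operations, and
\[
t\le\GH(X,Y)\le t+2\eta+C(t+\eta)^\alpha.
\]
\end{corollary}

The computation requires no knowledge of $\eta$, $D$ or the underlying space. Spaces in $\M(N,D)$ have $\epsilon$-nets of size $O(\epsilon^{-N})$. From such nets one can thus distinguish $\GH\le\epsilon$ from $\GH\ge C'\epsilon^\alpha$ in time polynomial in $1/\epsilon$. Exhaustive search over correspondences between the nets takes exponential time.

\section{Divergence of almost minimizing curves}\label{sec:div}

Throughout this section $X\in\M(N,D)$. The idea is that heat kernels centered on two almost minimizing curves from $z$ are both transported, up to a small error, by the same vector field $\nabla d_z$. Their overlap is therefore almost conserved.

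\begin{lemma}\label{step}
There is $c=c(N)\in(0,1)$ with the following property. Let $\gamma_1,\gamma_2\colon[0,\ell]\to X$ be $1$-Lipschitz, with $\gamma_i(0)=z$ and $d(z,\gamma_i(\ell))\ge\ell-r^2$, where $r>0$. Let $0<t<\ell$, $s=\min(t,(\ell-t)/2,1)$ and $0\le\tau\le cs$. If $d(\gamma_1(t),\gamma_2(t))\le r$, then $d(\gamma_1(t+\tau),\gamma_2(t+\tau))\le\Lambda r$.
\end{lemma}

\begin{proof}
Constants depend only on $N$. If $r\ge s$, the distance is at most $r+2\tau\le3r$. So assume $r<s$, and put $\sigma=r^2$. Let $h_i=h_\sigma(\gamma_i(\cdot),\cdot)$. These densities are bounded away from zero and are Lipschitz in time for the supremum norm. In particular, they are differentiable in $L^2(\m)$ at almost every time.

At such a time, put $L_i(\varphi)=\int\varphi\,\dot h_i\,d\m$ for Lipschitz $\varphi$. This is the derivative of $P_\sigma\varphi$ along $\gamma_i$. By (R4),
\[
|L_i(\varphi)|\le e^\sigma\|\varphi\|_i,\qquad\text{where }\|\varphi\|_i^2=\int|\nabla\varphi|^2h_i\,d\m.
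\]
Thus $L_i$ is represented by a vector $V_i$ of norm at most $e^\sigma$ in the Hilbert space associated with $\|\cdot\|_i$. (This is the duality between gradient bounds and transport speed; compare \cite{Kuw}.) Since $\|d_z\|_i\le1$, expanding $\|V_i-d_z\|_i^2$ gives
\begin{equation}\label{drift}
\Big|L_i(\varphi)-\int\langle\nabla d_z,\nabla\varphi\rangle h_i\,d\m\Big|\le\epsilon_i\|\varphi\|_i,
\qquad\epsilon_i^2:=e^{2\sigma}+1-2L_i(d_z).
\end{equation}
Apply \eqref{heatdist} to $d_z$ and to $d_{\gamma_i(\ell)}$. Since $d_z+d_{\gamma_i(\ell)}\ge\ell-\sigma$, $t\geq s$ and $\ell-t-\tau\ge s$, we obtain
\[
P_\sigma d_z(\gamma_i(t))\le t+C\sigma/s,\qquad
P_\sigma d_z(\gamma_i(t+\tau))\ge t+\tau-\sigma-C\sigma/s.
\]
Consequently
\begin{equation}\label{deficit}
\int_t^{t+\tau}\epsilon_i^2\le C\sigma/s.
\end{equation}

Let $\theta=h_1/(h_1+h_2)$, $\varphi_1=(1-\theta)^2$ and $\varphi_2=\theta^2$. The time derivative of $O_\sigma(\gamma_1,\gamma_2)$ is $L_1(\varphi_1)+L_2(\varphi_2)$. We have
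\[
(1-\theta)h_1=\theta h_2\le\min(h_1,h_2),\qquad
\nabla\theta=\theta(1-\theta)(\nabla\log h_1-\nabla\log h_2).
\]
It follows that $h_1\nabla\varphi_1+h_2\nabla\varphi_2=0$ and, by \eqref{fisher}, that $\|\varphi_i\|_i^2\le C/\sigma$. So the two integrals from \eqref{drift} cancel, and the derivative has absolute value at most $C\sigma^{-1/2}(\epsilon_1+\epsilon_2)$. By \eqref{deficit} and the Cauchy-Schwarz inequality, the overlap changes by at most $C\sqrt{\tau/s}\le C\sqrt c$. Choose $c$ so that this is less than $a/2$, and apply \eqref{overlap}.
\end{proof}

Write $e(z,p,x)=d(z,p)+d(p,x)-d(z,x)$.

\begin{proposition}\label{four}
There are $b=b(N)>0$ and $C_0=C_0(N,D)$ with the following property. Let $\lambda,\rho\in(0,1]$. Suppose that $d(z,p)\ge\lambda$, and that $e(z,p,x)$, $e(z,p,x')$ and $|d(p,x)-d(p,x')|$ are at most $\rho$. Then
\[
d(x,x')\le C_0(\lambda+\lambda^{-b}\sqrt\rho).
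\]
\end{proposition}

\begin{proof}
Follow one geodesic from $z$ to $p$, and continue along geodesics to $x$ and to $x'$. Cut these two unit speed curves at the smaller length $\ell\le2D$. The resulting curves $\gamma_1,\gamma_2$ agree at time $\lambda$, end within $\rho$ of $x,x'$, and satisfy $d(z,\gamma_i(\ell))\ge\ell-\rho$. If $\ell\le2\lambda$ we are done.

Otherwise apply Lemma~\ref{step} repeatedly from time $\lambda$ to time $\ell-\lambda$. Start with $r=\sqrt\rho$, multiply $r$ by $\Lambda$ after each step, and take $\tau=cs$ except in the last step. Each full step either multiplies $t\le1$ by $1+c$, or multiplies $\ell-t\le2$ by $1-c/2$, or adds $c$ to $t$. So there are at most $J=C(N)(\log(1/\lambda)+D+1)$ steps, and $d(x,x')\le\Lambda^J\sqrt\rho+2\lambda+2\rho$.
\end{proof}

\section{From local systems to correspondences}\label{sec:proof}

We now prove Theorem~\ref{main}(a). We find a small ball of $X$ that looks Euclidean, show that answers to points of this ball can be combined, and then extend the answers along geodesics from its center.

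\subsection{A sequence of counterexamples}

By monotonicity we may take $k=\lfloor N\rfloor+2\ge4$. It suffices to find $\alpha(N)>0$ such that, for each $D$ and all sufficiently small $\delta>0$, a $(k,\delta)$-system from any $X\in\M(N,D)$ to any $Y$ forces $\GH(X,Y)\le\delta^\alpha$. Indeed, every $(k,\delta)$-system gives $\diam Y\le\diam X+\delta$, and hence
\begin{equation}\label{trivial}
\GH(X,Y)\le(\diam X+\delta)/2,
\end{equation}
which covers the remaining $\delta$.

Suppose that no $\alpha$ works. Then there are $X_n\in\M(N,D_n)$, compact spaces $Y_n$, and $(k,\delta_n)$-systems $\F_n$ between them, with
\[
g_n:=\GH(X_n,Y_n)>\delta_n^{1/n},\qquad 0<\delta_n<1/n,\qquad C_0(N,D_n)\le\log(1/\delta_n).
\]
The last condition can be met because $\delta_n$ may be taken arbitrarily small once $D_n$ is chosen.

Fix a nonprincipal ultrafilter $\omega$ on the indices. From now on we suppress $n$. Points and subsets of $X$ or $Y$, as well as distances and scales, are sequences. Assertions about them are meant for $\omega$-almost all $n$, and limits, $O(\cdot)$ and $o(\cdot)$ are taken along $\omega$.

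A number $t$ is \emph{negligible} if $|t|\le\delta^\kappa$ for some constant $\kappa>0$. A positive number that is not negligible is \emph{appreciable}. Products of appreciable numbers are appreciable, and a negligible number is $o(t)$ for every appreciable $t$. Both $g$ and $1/\log(1/\delta)$ are appreciable. We write $\approx$ between numbers whose difference is negligible, and between points whose distance is negligible.

A \emph{position} is a list of at most $k$ pairs in $X\times Y$ that forms a member of $\F$ after its points in $Y$ are moved by negligible distances. Positions preserve distances up to $\approx$. Sublists of positions are positions, and a position with fewer than $k$ pairs can be extended by answering any point of $X$ or $Y$.

\begin{lemma}\label{nb}
Let $z,p,x,x'$ all lie in $X$, or all lie in $Y$. If $d(z,p)$ is appreciable, $e(z,p,x)\approx e(z,p,x')\approx0$ and $d(p,x)\approx d(p,x')$, then $x\approx x'$.
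\end{lemma}

\begin{proof}
In $X$, apply Proposition~\ref{four} with $\rho=\delta^\kappa$ and $\lambda=\delta^{\kappa/4b}$ for a small constant $\kappa>0$. Since $k\ge4$, any four points of $Y$ occur in a position, which reduces the second case to the first.
\end{proof}

\subsection{Euclidean scales and distance coordinates}

A scale $t$ is \emph{admissible} if it is appreciable and $t=o(\min(g,1))$. An example is $\min(g,1)/\log(1/\delta)$. A \emph{blow-up} is the pointed Gromov-Hausdorff limit of $(X,d/t,x)$ for some point $x$ and admissible $t$. These limits exist and are described by (R6). Let $j\le\lfloor N\rfloor$ be the largest dimension of the Euclidean factor of a blow-up. Note that $j+2\le k$.

\begin{lemma}\label{flat}
A blow-up of the form $\R^j\times W$ is equal to $\R^j$.
\end{lemma}

\begin{proof}
Otherwise $W$ contains a segment. Move the base point to its midpoint, and replace the scale $t$ by $\lambda t$, where $\lambda\to0$ and $\lambda\ge1/\log(1/\delta)$. This scale is admissible. If $\lambda$ tends to zero slowly compared with the Gromov-Hausdorff error at scale $t$, the new blow-up is a tangent cone of $\R^j\times W$ at that midpoint. It contains an isometric copy of $\R^{j+1}$ through the base point. In a product as in (R6), every line through the base point lies in the Euclidean factor. That factor therefore has dimension greater than $j$, a contradiction.
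\end{proof}

Fix a point $z$ and an admissible scale $r$ with $(X,d/r,z)\to(\R^j,0)$. We have $j\ge1$. Otherwise $\diam X=o(r)$ because $X$ is geodesic, and \eqref{trivial} would give $g=o(r)$.

\begin{lemma}\label{chart}
Let $t$ be admissible, with $(X,d/t,x)\to(\R^j,0)$. Let $a_1,\dots,a_j$ satisfy $d(a_i,x)/t\to\infty$. Suppose that $(d_{a_i}-d_{a_i}(x))/t\to\langle\xi_i,\cdot\rangle$, where the $\xi_i$ are linearly independent unit vectors. Then there is a compact $G\subset B(x,t)$ with $\m(G)/\m(B(x,t))\to1$ such that
\[
p\in G,\quad d(p,q)=O(t),\quad d(a_i,p)\approx d(a_i,q)\text{ for all }i
\quad\Longrightarrow\quad p\approx q.
\]
\end{lemma}

\begin{proof}
To construct $G$, measure distances in units of $t$. This preserves the condition $\RCD(-1,N)$. Write $B_R=B(x,R)$ and $u_{\xi_i}=d_{a_i}-d_{a_i}(x)$. For each vector $\xi$ of the form $-\xi_i$ or $\xi_{il}=(\xi_i+\xi_l)/|\xi_i+\xi_l|$ with $i<l$, choose a point $a$ approximating $-R\xi$, and put $u_\xi=d_a-d_a(x)$. If $R\to\infty$ slowly enough, then $u_\xi\to\langle\xi,\cdot\rangle$. So the finitely many functions
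\begin{equation}\label{relations}
u_{\xi_i}+u_{-\xi_i},\qquad u_{\xi_i}+u_{\xi_l}-|\xi_i+\xi_l|\,u_{\xi_{il}}
\end{equation}
tend to zero uniformly on each $B_R$ with $R$ fixed. Let $f$ be one of them. It is $4$-Lipschitz, and $M:=\sup_{B_3}|f|\to0$.

Let $\chi_R=\min(1,\max(0,R+1-d_x))$. The functions $M\chi_3\pm\chi_2f$ are nonnegative. Testing \eqref{lap} against them, with $s=1$, gives
\[
\Big|\int\langle\nabla u_\xi,\nabla(\chi_2f)\rangle\,d\m\Big|\le CM\m(B_1)
\]
for each $\xi$. By linearity the same holds with $f$ in place of $u_\xi$. The Leibniz rule then gives $\int_{B_2}|\nabla f|^2\,d\m\le CM\m(B_1)$.

By the weak maximal inequality, there is a compact $G\subset B_1$ of relative measure $1-o(1)$ with the following property. For each $f$ in \eqref{relations}, the mean of $|\nabla f|^2$ over $B(p,s)$ is $o(1)$, uniformly in $p\in G$ and $s\le1$. By (R2), the mean square deviation of $f$ on $B(p,s)$ is $o(s^2)$. Since $f$ is $4$-Lipschitz and $\m$ is doubling at these scales, the oscillation of $f$ on $B(p,s/2)$ is $o(s)$. Together with the locally uniform convergence $f\to0$, this shows that
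\begin{equation}\label{prop}
f(q)-f(p)=o(d(p,q))\qquad\text{whenever }p\in G\text{ and }d(p,q)=O(1).
\end{equation}

Return to the original units, and suppose that $p,q$ violate the conclusion. Then $s=d(p,q)$ is admissible. Write the blow-up at $p$ and scale $s$ as $\R^h\times W$, as in (R6). The functions $(t/s)(u_\xi-u_\xi(p))$ converge to $1$-Lipschitz functions $b_\xi$ that vanish at the base point. Each decreases at unit speed along some ray from the base point, namely the limit of geodesics towards the corresponding point $a$. By \eqref{prop},
\[
b_{-\xi_i}=-b_{\xi_i},\qquad b_{\xi_i}+b_{\xi_l}=|\xi_i+\xi_l|\,b_{\xi_{il}}.
\]
By the first identity, the rays for $\pm\xi_i$ form a line along which $b_{\xi_i}$ has unit slope. This line lies in the Euclidean factor; let $v_i$ be its unit direction of increase. A $1$-Lipschitz function with these values on the line is squeezed between the two Busemann limits, so $b_{\xi_i}=\langle v_i,\cdot\rangle$ on the whole product. Comparing Lipschitz constants in the second identity gives $|v_i+v_l|=|\xi_i+\xi_l|$.

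Thus the $v_i$ have the same Gram matrix as the $\xi_i$, and are linearly independent. So $h=j$, and the blow-up is $\R^j$ by Lemma~\ref{flat}. The limit of $q$ is a unit vector. It is also orthogonal to every $v_i$, since $d(a_i,q)-d(a_i,p)=o(s)$. This is impossible.
\end{proof}

\subsection{Amalgamation of positions}

Choose $z_0=z,z_1,\dots,z_j\in X$ whose limits at scale $r$ are $0$ and the standard basis vectors $e_1,\dots,e_j$. Answering them in turn gives
\[
S=\{s_0,\dots,s_j\}\in\F,\qquad s_i=(z_i,z_i').
\]
Put $z'=z_0'$. Call a point of $X$ or $Y$ \emph{local} if it lies within $O(r)$ of $z$ or $z'$, respectively. Let $Y_\infty$ be the ultralimit of $(Y,d/r,z')$. It consists of the local points of $Y$, with distance $\lim d/r$, after identifying points at distance zero.

Any $j+2$ local points of $Y$ occur in a position with local points of $X$. To see this, answer the first one from $\{s_0\}$, discard $s_0$, and answer the others. So any $j+2$ points of $Y_\infty$ embed in $\R^j$. Moreover $Y_\infty$ is infinite, since answers from $\{s_0\}$ give points at every distance from its base point. By Theorem~\ref{menger} we may regard $Y_\infty$ as a subset of $\R^j$, placed so that $z_i'$ and $z_i$ have the same limit for each $i$.

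A pair of local points in $X\times Y$ is \emph{aligned} if the two points have the same limit in $\R^j$, which we call the limit of the pair. A point of $\R^j$ is determined by its distances to $j+1$ affinely independent points. Hence a local pair $u$ is aligned whenever $S\cup\{u\}$ is a position.

\begin{lemma}\label{amalg}
Let $A$ be a list of $j$ aligned pairs whose limits span an affine hyperplane $H\subset\R^j$. Let $u,v$ be aligned pairs with limits outside $H$. If $A\cup\{u\}$ and $A\cup\{v\}$ are positions, then so is $A\cup\{u,v\}$.
\end{lemma}

\begin{proof}
Write $A=\{(a_i,a_i')\}$ and $v=(x,y)$. Extend $A\cup\{u\}$ by a pair $(x,y')$. It suffices to prove $y\approx y'$. The limits of $A\cup\{u\}$ are affinely independent, so $(x,y')$ is aligned and $d(y,y')=o(r)$.

Choose $t\ge d(y,y')$ with $t/r\to0$ so slowly that $t$ is admissible and Lemma~\ref{chart} applies to $x,a_1,\dots,a_j$. Here $\xi_i$ is the unit vector pointing from the limit of $a_i$ to the limit of $x$. These vectors are independent because the limit of $x$ is outside $H$. Let $G$ be the resulting set. We claim:
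\begin{itemize}
\item[$(*)$] If $p\in G$, both $A\cup\{(p,w)\}$ and $A\cup\{(p,w')\}$ are positions, and $d(w,w')=O(t)$, then $w\approx w'$.
\end{itemize}
Indeed, extend the first position by a pair $(q,w')$. Then $d(a_i,q)\approx d(a_i',w')\approx d(a_i,p)$ and $d(p,q)\approx d(w,w')$. Lemma~\ref{chart} gives $p\approx q$, which proves $(*)$.

The annulus $B(x,t)\setminus B(x,t/2)$ contains a ball of radius $t/5$. So $G\setminus B(x,t/2)$ has at least a fixed fraction of the measure of $B(x,t)$. By (R1), so does the set of midpoints between $x$ and $G\setminus B(x,t/2)$. That set lies in $B(x,t)$, and must therefore meet $G$. We obtain $p_1,p_2\in G$ with $e(p_1,p_2,x)=0$ and $d(p_1,p_2)\ge t/4$.

For $i=1,2$ separately, let $w_i$ answer $p_i$ from $A\cup\{(x,y)\}$. By $(*)$, an answer to $p_i$ from $A\cup\{(x,y')\}$ is $\approx w_i$, and an answer to $p_2$ from $A\cup\{(p_1,w_1)\}$ is $\approx w_2$. The claim applies because all these answers lie within $O(t)$ of $y$. Hence
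\[
d(w_i,y)\approx d(p_i,x)\approx d(w_i,y'),\qquad d(w_1,w_2)\approx d(p_1,p_2).
\]
Lemma~\ref{nb}, applied to $w_1,w_2,y,y'$, gives $y\approx y'$.
\end{proof}

There may be no room to hold $S$ and two more pairs in one position. The next lemma shows that we can still hold the two pairs together with the center.

\begin{lemma}\label{triple}
Let $u,v$ be local pairs with nonzero limits. If $S\cup\{u\}$ and $S\cup\{v\}$ are positions, then so is $\{s_0,u,v\}$.
\end{lemma}

\begin{proof}
Choose $i,l\in\{1,\dots,j\}$ such that coordinate $i$ of the limit of $u$ and coordinate $l$ of the limit of $v$ are nonzero. If $i=l$, apply Lemma~\ref{amalg} over $S\setminus\{s_i\}$.

Suppose $i\ne l$. Each of the two limits lies on at most one of the hyperplanes $H_\lambda=\{\zeta\in\R^j:\zeta_l=\lambda\zeta_i\}$, $\lambda=1,2,3$. Choose $H_\lambda$ containing neither. Extend $S$ by a pair $w$ with limit $e_i+\lambda e_l$. Apply Lemma~\ref{amalg} to $u,w$ over $S\setminus\{s_i\}$, and to $v,w$ over $S\setminus\{s_l\}$. For $A=(S\setminus\{s_i,s_l\})\cup\{w\}$, it follows that $A\cup\{u\}$ and $A\cup\{v\}$ are positions. The limits of $A$ span $H_\lambda$. A third application shows that $A\cup\{u,v\}$ is a position, and it contains $s_0$.
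\end{proof}

\subsection{The correspondence}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
For each index $n$, let $R$ be the set of pairs $(x,y)$ for which there is a \emph{witness} $u=(p,w)$ satisfying
\[
S\cup\{u\}\in\F,\qquad\{s_0,u,(x,y)\}\in\F,\qquad|d(z,p)-r|\le2\delta,\qquad e(z,p,x)\le6\delta.
\]

Every $x$ with $d(z,x)\ge2r$ occurs in $R$. Take $p$ at distance $r$ from $z$ on a geodesic to $x$. Answer $p$ from $S$ to get $u$, and answer $x$ from $\{s_0,u\}$.

Every $y$ with $d(z',y)\ge2r$ occurs as well. Let $x_0$ answer $y$ from $\{s_0\}$, and take $p_0$ at distance $r$ from $z$ on a geodesic to $x_0$. Let $w$ answer $p_0$ from $\{s_0,(x_0,y)\}$. Then $|d(z',w)-r|\le\delta$ and $e(z',w,y)\le3\delta$. Now let $p$ answer $w$ from $S$, and let $x$ answer $y$ from $\{s_0,(p,w)\}$. The pair $(p,w)$ is a witness for $(x,y)$.

Next take $(x_1,y_1),(x_2,y_2)\in R$, with witnesses $u_i=(p_i,w_i)$. The limits of the witnesses are unit vectors, so $\{s_0,u_1,u_2\}$ is a position by Lemma~\ref{triple}. Since $k\ge4$, we can extend it by a pair $(x_1,\tilde y_1)$. Both $(z',w_1,y_1)$ and $(z',w_1,\tilde y_1)$ have the same distances as $(z,p_1,x_1)$, up to $\approx$. Lemma~\ref{nb} gives $\tilde y_1\approx y_1$. Hence $\{s_0,u_2,(x_1,y_1)\}$ is a position. Extend it by $(x_2,\tilde y_2)$. In the same way $\tilde y_2\approx y_2$, and therefore
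\[
d(x_1,x_2)\approx d(y_1,y_2).
\]
For each $n$ we may choose the two pairs to realize at least half of $\dis R$. So $\dis R$ is negligible.

Finally, $R\cup\big(B(z,2r)\times B(z',2r)\big)$ is a correspondence. Every $(x,y)\in R$ has $|d(z,x)-d(z',y)|\le\delta$, so this correspondence has distortion at most $\max(\dis R,\,4r+\delta)=O(r)$. Thus $g=O(r)$, which contradicts the admissibility of $r$.
\end{proof}

\end{document}
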